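# Minimax dynamic regret of constrained online control with a planner in the loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonhoff, Dall'Anese, and Müller bound the dynamic regret of a robustly safe controller by the path length of the optimal steady states and the size of the noise. If a planner computes the costs from measurements, that path length is produced by the closed loop itself. We determine how much of it can be removed from the bound. We consider planners, possibly with memory, whose setpoints travel at most $\lambda$ times as far as the measured output in the Euclidean norm, plus an exogenous amount $D$.

We find the minimax regret over a horizon $T$ up to constant factors, uniformly for $\lambda\in[0,2]$ and $D$ between a constant and $T$. The result holds for every known controllable linear system whose output determines its steady state, with smooth strongly convex costs and a strictly feasible benchmark. The regret stays bounded in $T$ exactly when $\lambda<1$. If the planner watches the full state and there are fewer inputs than states, the best coefficient of $D$ has order $(1-\lambda)^{-3/2}$, and the regret at $\lambda=1$ has order $T^{3/5}D^{2/5}$. On these systems, every algorithm with a regret bound linear in the path length suffers regret linear in $T$ against some planner with $\lambda<1$. The lower bounds use planners with memory.

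## I. Introduction

Controllers based on online convex optimization steer a system toward optimal steady states $\zeta_t$ that change over time and are not known in advance. Their performance is measured by the dynamic regret $\mathcal R_T$, the accumulated excess cost over these steady states. For constrained linear systems with disturbances $w_t$ and measurement noise $v_t$, Nonhoff, Dall'Anese, and Müller [1, Theorem 1] give an algorithm that satisfies the constraints at all times and guarantees

$$
\mathcal R_T\le c_0+c_\zeta\sum_{t=1}^T\|\zeta_t-\zeta_{t-1}\|+c_w\sum_{t=0}^{T-1}\|w_t\|+c_v\sum_{t=0}^{T}\|v_t\| \tag{1}
$$

for every $T$ and every admissible sequence of costs. Bounds of this form are also known for reference governors [2] and nonlinear systems [3]. A linear dependence on the path length cannot be avoided [4].

In the case study of [1], the costs come from a planner that computes a reference velocity from current and past measurements. In such an architecture, (1) is circular: the controller moves because the target moves, and the target moves because the controller does. A designer needs a bound in terms of the part of the path length that enters from outside the loop.

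A related line of research studies decision-dependent problems. In performative prediction, repeated minimization converges when the map from a decision to the resulting minimizer is a contraction, and can fail otherwise [5]. See [6] for tracking bounds, [7] for linear systems whose dynamics depend on the policy, and [8] for recent work. In robust control, the small-gain condition is known to be necessary against time-varying perturbations [9]. These results suggest a threshold at unit sensitivity. To our knowledge, they do not give the optimal regret near this threshold or its dependence on the controlled system.

In this work, we allow the planner's setpoint to travel $\lambda$ times as far as the measured output, plus an amount $D$. We ask whether $D$ can replace the path length in (1), so that [1] is the case $\lambda=0$. Under the assumptions of Section II, we prove the following.

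- The replacement is possible exactly for $\lambda<1$. We determine the minimax regret below, at, and above this threshold (Theorems 1 and 2). It depends on an algebraic type of the system. Its growth at $\lambda=1$ is $\sqrt T$, $\sqrt{T\ln T}$, or $T^{(2j+1)/(4j+1)}$ for an integer $j\ge1$.
- A small constant $c_\zeta$ in (1) limits the sensitivity that an algorithm can tolerate, and we determine this tradeoff (Theorem 3).
- For memoryless planners, one tuning achieves coefficients of order at most $(1-\lambda)^{-1}$ for all $\lambda<1$ (Proposition 1). The dependence on the type is therefore caused by memory in the planner.

Several tools are borrowed. The constraint tightening is that of [1]. Shrinking a nonexpansive map to a contraction is classical [10]. The role of real unstable zeros in monotone step responses and undershoot is known [11], [12], as is the invariant measure of billiards [13]. The main new steps are a sharp relation between the duration of a transfer and the excess length of its output path, and a planner that exploits this relation by moving along a billiard trajectory.

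Section II describes the setting and Section III the algorithm. Section IV states the results, Section V gives examples, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the norm it induces, $\mathbb B$ for the unit ball, and $d_{\mathcal A}$ for the diameter of a set $\mathcal A$. Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. We set $a_+=\max\{a,0\}$ and $\Delta x_t=x_t-x_{t-1}$. The pseudoinverse and adjugate of $M$ are $M^\dagger$ and $\operatorname{adj}M$. The delay operator is $q$, and $\|\Phi\|_1=\sum_t\|\Phi_t\|$ for $\Phi(q)=\sum_{t\ge0}\Phi_tq^t$. The constants $c,c'>0$ may change from line to line. They depend only on the fixed problem data, and never on $T$, $\lambda$, $D$, $\eta$, or $\varepsilon$. The symbol $\asymp$ denotes equality up to such constants.

## II. Setting

We consider the system of [1],

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad \tilde x_t=x_t+v_t, \tag{2}
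$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $w_t\in\mathcal W$, and $v_t\in\mathcal V$. The constraints are $z_t:=(x_t,u_t)\in\mathcal Z:=\mathcal X\times\mathcal U$.

**Assumption 1.** The pair $(A,B)$ is known and controllable. The sets $\mathcal X,\mathcal U,\mathcal W,\mathcal V$ are compact convex neighborhoods of the origin.

Fix $K$ such that $A_K=A+BK$ is Schur stable. Let $\overline{\mathcal W}=\mathcal W\oplus\mathcal V\oplus(-A\mathcal V)$, and let $\mathcal P$ be a nonempty compact set with $A_K\mathcal P\oplus\overline{\mathcal W}\subseteq\mathcal P$. The steady states form the subspace $\mathcal N=\{(x,u):x=Ax+Bu\}$.

**Assumption 2.** The benchmark set $\bar{\mathcal S}$ is a compact convex neighborhood of the origin in $\mathcal N$, and for some $\delta>0$,

$$
\bar{\mathcal S}\oplus\delta\mathbb B\subseteq(\mathcal X\ominus\mathcal P)\times(\mathcal U\ominus K\mathcal P).
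$$

Moreover, $x_0\in\mathcal X$ and $\tilde x_0-\theta_{\rm in}\in\mathcal P$ for a known $(\theta_{\rm in},u_{\rm in})\in\bar{\mathcal S}$.

The margin $\delta$ is the one used in the proof of [1, Lemma 2]. At time $t$, an algorithm observes $\tilde x_t$, chooses $u_t$, and then receives the cost $L_t$. It is *safe* if $z_t\in\mathcal Z$ for all $t$ and all admissible noise and costs.

**Assumption 3.** On $\mathcal Z$, each $L_t$ is $G$-Lipschitz and $\alpha$-strongly convex, with an $l$-Lipschitz gradient. Here $l\ge\alpha>0$ and $G>\alpha d_{\mathcal Z}$ are fixed.

The inequality on $G$ ensures that the class contains the quadratic costs used in the lower bounds. Let $\zeta_t$ minimize $L_t$ over $\bar{\mathcal S}$, and let $\theta_t$ be its state component. As in [1], the regret is evaluated on the costs that actually occur:

$$
\mathcal R_T=\sum_{t=0}^T\big(L_t(z_t)-L_t(\zeta_t)\big).
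$$

The sensitivity of the planner is measured on an output $\tilde y_t=C\tilde x_t$.

**Assumption 4.** The map $(x,u)\mapsto Cx$ is injective on $\mathcal N$.

For $C=I$, this says that $B$ has full column rank. Let $\mathcal Y$ and $\Omega$ be the images of $\mathcal N$ and $\bar{\mathcal S}$ under this map, and let $\Sigma:\mathcal Y\to\mathcal N$ be its inverse. We call $r_t=C\theta_t\in\Omega$ the setpoint, so that $\zeta_t=\Sigma r_t$. We put

$$
P_T=\sum_{t=1}^T\|\Delta r_t\|,\qquad \mathcal E_T=1+\sum_{t=0}^T(\|w_t\|+\|v_t\|).
$$

Up to constants, $P_T$ is the path length in (1).

**Definition 1.** A *$(\lambda,D)$-planner* is a rule that chooses $L_t$ from $\tilde x_0,\dots,\tilde x_t$ such that, for every measurement sequence and every $T$,

$$
P_T\le\lambda\sum_{t=1}^T\|\Delta\tilde y_t\|+D. \tag{3}
$$

This covers setpoints that are $\lambda$-Lipschitz functions of $\tilde y_t$, also with delays or irregular replanning. It also covers functions of several past outputs whose Lipschitz constants sum to at most $\lambda$. Drift of these functions contributes to $D$.

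The *minimax regret* $\mathcal R_T^*(\lambda,D)$ is the infimum over safe algorithms of the worst-case $\mathcal R_T$. The worst case is taken over $(\lambda,D)$-planners, admissible initial states, and noise with $\mathcal E_T\le1+D$. Assumptions 1–4 are in force throughout.

## III. Algorithm

By (3), any unnecessary motion of the output allows the planner to move further. The algorithm must therefore follow the setpoint along an almost shortest output path. We first classify systems by how hard this is.

Choose $F$ such that $A_F=A+BF$ is nilpotent, and set

$$
R=(I-A_F)^{-1},\qquad X(q)=\sum_{i=0}^{n-1}A_F^iBq^{i+1}=(q^{-1}I-A_F)^{-1}B,\qquad Y(q)=CX(q).
$$

The state components of the steady states form the range of $RB$. By Assumption 4, $Y(1)=CRB$ has full column rank, and its range is $\mathcal Y$. Let $\Pi$ be the orthogonal projector onto $\mathcal Y^\perp$, and define

$$
H(q)=Y(1)^\dagger Y(q),\qquad h(q)=\det H(q),\qquad j=\inf\{i\ge1:\Pi CR^{i+1}B\ne0\}.
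$$

Then $H(1)=I$ and $h(1)=1$. Near $z=1$ we have $(zI-A_F)^{-1}=\sum_i(1-z)^iR^{i+1}$. Hence $j$ is the order to which $\Pi Y$ vanishes at $q=1$, and $j=\infty$ means $\Pi Y\equiv0$.

**Definition 2.** For $\eta\in(0,1]$, let $\psi(\eta)=\tau(\eta)/\eta$, where

$$
\tau(\eta)=\begin{cases}\eta^{-1/(2j)}&\text{if } j<\infty\quad\text{(type I)},\\ \ln(e/\eta)&\text{if } j=\infty\text{ and } h\text{ has a root in }(0,1)\quad\text{(type II)},\\ 1&\text{otherwise}\quad\text{(type III)}.\end{cases}
$$

In type I, some transfers force the output to leave $\mathcal Y$. In type II, the system has a real zero larger than one.

Next, define the polynomial matrix

$$
Z(q)=\begin{bmatrix}X(q)\\ FX(q)+I\end{bmatrix}\operatorname{adj}H(q)\,Y(1)^\dagger,
$$

regarded as acting on $\mathcal Y$. It maps every two-sided sequence to an undisturbed trajectory of (2), and $Z(1)=\Sigma$. Since $Y=Y(1)H+\Pi Y$, the output of this trajectory is given by

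$$
\Gamma(q)=h(q)I+M(q),\qquad M=\Pi Y\operatorname{adj}H\,Y(1)^\dagger. \tag{4}
$$

The matrix $M$ takes values in $\mathcal Y^\perp$. It is divisible by $(1-q)^j$ in type I and vanishes otherwise.

> **Algorithm 1.** Choose a stable scalar filter $k(q)$ with $k(1)=1$, a step size $\gamma\in(0,1)$, and a factor $\rho\in(0,1]$. Set $\bar r_t=C\theta_{\rm in}$ for $t\le0$. At each time $t\ge0$:
>
> **[S1]** If $t\ge1$, compute $r_{t-1}$ from $L_{t-1}$ and set $\bar r_t=(1-\gamma)\bar r_{t-1}+\gamma\rho\,r_{t-1}$.
>
> **[S2]** Set $\bar z_t=(\bar x_t,\bar u_t)=(k(q)Z(q)\bar r)_t$.
>
> **[S3]** Apply $u_t=\bar u_t+K(\tilde x_t-\bar x_t)$.

Step [S1] uses the exact previous minimizer, which [1] allows as an alternative to a gradient step. A factor $\rho<1$ lowers the loop gain at the price of a bias. Step [S2] shapes the transient, and [S3] keeps the state in a tube around the nominal trajectory.

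The choice of $k$ balances two quantities, the *length gain* and the *lag*:

$$
g(k)=\max_{d\in\mathcal Y,\ \|d\|=1}\|k\Gamma d\|_1,\qquad \Lambda(\Phi)=\Big\|\frac{\Phi(1)-\Phi(q)}{1-q}\Big\|_1 .
$$

## IV. Theoretical Results

We begin with the upper bound. Proofs are given in the appendix.

**Lemma 1.** For every $\eta\in(0,1]$ there is a stable rational filter $k$ with $k(1)=1$, $g(k)\le1+\eta/2$, and $\Lambda(kZ)\le c\,\tau(\eta)$. In type III, $k$ does not depend on $\eta$.

**Lemma 2.** Let $0<\gamma\le\gamma_k:=\min\{1/2,\ \delta/(d_\Omega(1+\Lambda(kZ)))\}$. Then Algorithm 1 is safe. For all costs and all $T\ge1$,

$$
\mathcal R_T\le c\gamma^{-1}(P_T+\mathcal E_T)+c(1-\rho)T, \tag{5}
$$

$$
\sum_{t=1}^T\|\Delta\tilde y_t\|\le g(k)(\rho P_T+d_\Omega)+c\,\mathcal E_T. \tag{6}
$$

**Theorem 1.** Let $\lambda\in[0,2]$ and $\eta\in(0,1/2]$. Take $k$ from Lemma 1, $\gamma=\gamma_k$, and $\rho=\min\{1,(1-\eta)/\lambda\}$, with $\rho=1$ if $\lambda=0$. Then Algorithm 1 is safe, and

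$$
\mathcal R_T\le c\,(\lambda-1+\eta)_+T+c\,\psi(\eta)(D+\mathcal E_T)
$$

for every $T\ge1$ and $D\ge0$ for which (3) holds.

For $\lambda<1$ and $\eta=\min\{1/2,1-\lambda\}$, the first term vanishes. Thus (1) holds with the path length replaced by $(P_T-\lambda\sum_{t=1}^T\|\Delta\tilde y_t\|)_+$.

We now turn to lower bounds. The next lemma shows that the lag in Lemma 1 cannot be avoided by any input sequence.

**Lemma 3.** There is a unit vector $\xi$ with $\xi^\top RB\ne0$ such that, for every $b>0$, the following holds with constants $\eta_0\in(0,1]$ and $c_b>0$. Let $\theta,\theta'$ be state components of points of $\bar{\mathcal S}$ with $|\xi^\top(\theta'-\theta)|\ge b$, and let $d$ be the unit vector along $C(\theta'-\theta)$. Let $x_0,\dots,x_N$ be an undisturbed trajectory with output $y_t=Cx_t$. If $0<\eta\le\eta_0$ and

$$
\|x_0-\theta\|^2\le\eta,\qquad\|x_N-\theta'\|^2\le\eta,\qquad\sum_{t=1}^N\big(\|\Delta y_t\|-d^\top\Delta y_t\big)\le\eta,
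$$

then $\sum_{t=0}^{N-1}\|x_t-\theta'\|^2\ge c_b\,\tau(\eta)$.

The planner must request many such transfers, and it must penalize a controller that saves length by cutting corners. Under Assumption 3, a steady-state error is penalized to first order only along a normal of $\Omega$. We therefore make the setpoint turn along normals, as a billiard ball does.

**Lemma 4.** There are $b\in(0,1]$ and points $p_0,p_1,\dots$ on the relative boundary of $\Omega$, with outer unit normals $\nu_i\in\mathcal Y$, such that the following holds. Let $\ell_i=\|p_i-p_{i-1}\|$, and let $\theta^i$ be the state component of $\Sigma p_i$.

1. For $i\ge1$ we have $\ell_i>0$, and the directions $d_i=(p_i-p_{i-1})/\ell_i$ satisfy $d_i-d_{i+1}\in[0,2]\,\nu_i$.
2. For every $N\ge1$, at least $bN$ indices $i\in\{1,\dots,N\}$ satisfy $|\xi^\top(\theta^i-\theta^{i-1})|\ge b$. We call these indices *hard*.

Given $\lambda$, $D$, and a tolerance $\varepsilon>0$, define

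$$
\chi_i(x)=\|x-\theta^i\|^2+\big(\nu_i^\top(p_i-Cx)\big)_+,\qquad\beta=\min\Big\{\frac\alpha2,\ \frac{G-\alpha d_{\mathcal Z}}{\|C\|}\Big\}.
$$

The *billiard planner* starts with index $i=0$. At each time $t\ge1$, it tests whether $\chi_i(\tilde x_t)\le\varepsilon$. If so, it *jumps* to index $i+1$, provided that (3) remains true at time $t$ for the new setpoint $p_{i+1}$. If the test succeeds but the jump would violate (3), it *stops* and keeps its index forever. At every $t\ge0$, it then uses its current index to issue

$$
L_t(z)=\frac\alpha2\|z-\Sigma p_i\|^2+\beta_t\,\nu_i^\top(p_i-Cx), \tag{7}
$$

where $\beta_t=\beta$ if $\nu_i^\top(p_i-\tilde y_t)>0$, and $\beta_t=0$ otherwise.

These costs satisfy Assumption 3. Both terms in (7) are nonnegative on $\bar{\mathcal S}$ and vanish at $\Sigma p_i$. Hence $r_t=p_i$, and the rule is a $(\lambda,D)$-planner.

**Lemma 5.** There are constants $D_0\ge1$ and $\varepsilon_0\in(0,1]$ with the following property. Let $\lambda\in[0,2]$, $D\ge D_0$, $0<\varepsilon\le\varepsilon_0$, and $\max\{\varepsilon,1-\lambda\}\le\eta\le1$. For $w\equiv v\equiv0$, any initial state, and any inputs:

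1. If the planner has not stopped by time $T$, then $\mathcal R_T\ge\beta\varepsilon T$.
2. If it has stopped by time $T$ after $N$ jumps, then $N\ge cD/\eta$ and $\mathcal R_T\ge cN\tau(\eta)$.
3. If $\varepsilon\le\varepsilon_0(\lambda-1)$, it never stops.

This leads to the main result.

**Theorem 2.** Let $\lambda\in[0,2]$ and $D_0\le D\le T$. Let $\eta^*\in(0,1]$ be the solution of $\eta^*T=D\psi(\eta^*)$. Then

$$
\mathcal R_T^*(\lambda,D)\asymp(\lambda-1)_+T+D\,\psi\big(\max\{1-\lambda,\eta^*\}\big).
$$

The lower bound holds without noise and for every input sequence, so it also applies to randomized algorithms.

*Sketch of proof.* Let $\lambda\le1$ and $\eta=\max\{1-\lambda,\eta^*\}$. The billiard planner with tolerance $\varepsilon\asymp\eta$ charges order $\eta$ per step until it stops. To stop it, the controller must exhaust the budget $D$. Because of the reflection law, it can drain only order $\eta$ per transfer, so it needs order $D/\eta$ transfers. Their excess length must be of order $\eta$ on average, because excess length replenishes the budget. By Lemma 3, a fixed fraction of them cost order $\tau(\eta)$ each. For $\lambda>1$, a tolerance of order $\lambda-1$ prevents the planner from stopping. Theorem 1 gives the matching upper bound. ∎

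The resulting orders are as follows.

| Type | $\lambda<1$, $T\to\infty$ | $\lambda=1$ | $1<\lambda\le2$, $T\to\infty$ |
|---|---|---|---|
| I | $D(1-\lambda)^{-1-1/(2j)}$ | $T^{\frac{2j+1}{4j+1}}D^{\frac{2j}{4j+1}}$ | $(\lambda-1)T$ |
| II | $\frac{D}{1-\lambda}\ln\frac e{1-\lambda}$ | $\sqrt{TD\ln(eT/D)}$ | $(\lambda-1)T$ |
| III | $\frac D{1-\lambda}$ | $\sqrt{TD}$ | $(\lambda-1)T$ |

The next theorem concerns guarantees that hold for all horizons at once, as (1) does.

**Theorem 3.** Let $\lambda\in[1/2,1)$.

1. Suppose an algorithm guarantees
$$\mathcal R_T\le c_0+c_DD+c_w\sum_{t=0}^{T}\|w_t\|+c_v\sum_{t=0}^T\|v_t\|$$
for all $T$, all $D\ge0$, all $(\lambda,D)$-planners, and all noise. Then $\min\{c_D,c_w,c_v\}\ge c\,\psi(1-\lambda)$.
2. Suppose an algorithm satisfies (1) for all cost sequences, with $c_\zeta\le c\,\tau(1-\lambda)$. Then there are a finite $D$ and a $(\lambda,D)$-planner for which $\mathcal R_T\ge c'(1-\lambda)T$ for all $T$, without any noise.

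Both parts are sharp. With $\eta=1-\lambda$, Algorithm 1 has coefficients of order $\psi(1-\lambda)$ by Theorem 1. By (5), it also satisfies (1) with $c_\zeta$ of order $\tau(1-\lambda)$.

In types I and II, $\tau$ is unbounded. Hence every algorithm satisfying (1) has linear regret against some planner with $\lambda<1$. This includes every tuning covered by [1, Theorem 1]. In type III, one tuning of Algorithm 1 handles all $\lambda<1$.

The situation changes if the planner cannot save its budget for later.

**Proposition 1.** There is a fixed $\gamma>0$ such that Algorithm 1 with $k=1$ and $\rho=1$ is safe and has the following property. If $\lambda\in[0,1)$ and $\|\Delta r_t\|\le\lambda\|\Delta\tilde y_t\|+D_t$ with $D_t\ge0$ for all $t\ge1$, then

$$
\mathcal R_T\le\frac c{1-\lambda}\Big(\mathcal E_T+\sum_{t=1}^TD_t\Big).
$$

**Remark 1.** Theorem 3 does not need economic costs. Set $\beta_t=0$ in (7) and use the test $\|\tilde x_t-\theta^i\|\le\varepsilon/(1+\|C\|)$. The proof of Lemma 5 is unchanged, except that part 1 gives $c\varepsilon^2T$. Thus Theorem 3 holds for pure quadratic tracking costs, with $(1-\lambda)^2T$ in part 2.

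## V. Case Study

**Full state.** Let $C=I$. If $m=n$, then $\Pi=0$ and $Y(q)$ is invertible for $q\ne0$, so the system has type III. The reduced vehicle model of [1] is of this kind.

If $m<n$, then $j=1$. Otherwise the range of $RB$ would be invariant under $R$, hence under $A_F$. It would also contain the range of $B$, which contradicts controllability. Adding a single actuator state to the vehicle model, and letting the planner watch it, thus changes the optimal coefficient from $(1-\lambda)^{-1}$ to $(1-\lambda)^{-3/2}$. The critical regret changes from $\sqrt{TD}$ to $T^{3/5}D^{2/5}$.

**All types occur.** Consider the chain $x^{(i)}_{t+1}=x^{(i)}_t+x^{(i+1)}_t$ for $i=1,\dots,n$, with $x^{(n+1)}=u$ and $n\ge2$. Its transfer functions satisfy $x^{(i+1)}=(z-1)^ix^{(1)}$. Hence:

- the output $(x^{(1)},x^{(j+1)})$, with $1\le j<n$, has type I and index $j$;
- the output $x^{(1)}-x^{(2)}$ has a zero at $z=2$ and type II;
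- the output $x^{(1)}$ has type III.

**A weak planner can defeat a fast tuning.** Let $x^{(1)}_{t+1}=x^{(1)}_t+T_sx^{(2)}_t$ and $x^{(2)}_{t+1}=u_t$, with $C=I$, $x_0=0$, and no noise. Run the algorithm of [1], initialized at the origin, with prediction horizon two and exact minimizers. While the constraints are inactive, it enforces $x^{(1)}_{t+2}=r^{(1)}_{t-1}$ for $t\ge1$.

Take quadratic tracking costs with $r_t^{(1)}=(-1)^ta$ for $t\le2$. For $t\ge3$, use the velocity-dependent setpoint $r_t^{(1)}=(T_s/2)x_t^{(2)}$, clipped to $\Omega$. For small $a>0$, neither clipping nor constraints are active, so

$$
r_t^{(1)}=\tfrac12\big(r^{(1)}_{t-2}-r^{(1)}_{t-3}\big)=(-1)^ta .
$$

The velocity has magnitude $2a/T_s$ forever, and the regret is linear in $T$. This planner is memoryless with sensitivity $T_s/2$. Proposition 1 gives bounded regret against it whenever $T_s<2$.

## VI. Conclusion

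The path length in the regret bound of [1] can be reduced by any fraction $\lambda<1$ of the distance traveled by the measured output, and by no more. We determined the price of this reduction, and the minimax regret at and beyond the threshold, up to system-dependent constants.

Our lower bounds use the Euclidean norm and planners with memory. Other norms, planners with a prescribed memory length, and memoryless planners with $\lambda\ge1$ are left open.

## Appendix

### A. Proof of Lemma 1

The identity $\Phi(1)\Psi(1)-\Phi\Psi=(\Phi(1)-\Phi)\Psi(1)+\Phi(\Psi(1)-\Psi)$ gives

$$
\Lambda(\Phi\Psi)\le\Lambda(\Phi)\|\Psi(1)\|+\|\Phi\|_1\Lambda(\Psi). \tag{8}
$$

A polynomial of degree at most $N$ with nonnegative coefficients of sum one has lag at most $N$.

*Type I.* Let $\pi=\sum_{i=0}^{j-1}(1-h)^i$, so that $\pi h=1-(1-h)^j$ and $\pi(1)=1$. By (4),

$$
\pi\Gamma=I+(1-q)^jM_1(q)
$$

for a fixed polynomial matrix $M_1$.

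Put $\sigma(a)=(a(1-a))_+$ and $\varphi=\sigma^{2j}$. For $N\ge2$, define

$$
\kappa_t=\frac{\varphi(t/N)}{\sum_s\varphi(s/N)}\asymp\frac{\sigma(t/N)^{2j}}N,\qquad \kappa(q)=\sum_t\kappa_tq^t,\qquad k=\kappa\pi .
$$

By (8), $\Lambda(kZ)\le cN$.

Fix a unit vector $d\in\mathcal Y$. The coefficients of $k\Gamma d$ are $\kappa_td+f_t$, where $f=(1-q)^jM_1\kappa d$. In particular, $\sum_tf_t=0$.

The function $\varphi$ is of class $C^j$, with $|\varphi^{(j)}|\le c\sigma^j$, and $\sigma$ is 1-Lipschitz. Bounding $j$-th differences by $j$-th derivatives gives

$$
\|f_t\|\le cN^{-1-j}\big(\sigma(t/N)+1/N\big)^j .
$$

For $0<t<N$ we have $\sigma(t/N)\ge1/(2N)$. The inequality $\|a\|\le(\kappa_t^2+\|a\|^2)/(2\kappa_t)$ then yields

$$
\|\kappa_td+f_t\|\le\kappa_t+d^\top f_t+\frac{\|f_t\|^2}{2\kappa_t}\le\kappa_t+d^\top f_t+cN^{-1-2j}.
$$

At most $c$ other indices have $f_t\ne0$. For these, $\kappa_t=0$ and $\|f_t\|\le cN^{-1-2j}$, so the final bound holds as well. Summing gives $g(k)\le1+cN^{-2j}$. It remains to take $N=\lceil c'\eta^{-1/(2j)}\rceil$ with $c'$ large.

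*Types II and III.* Here $g(k)=\|kh\|_1$. Write $h$ as a product of real irreducible factors $f$ with $f(1)=1$. For each factor, we choose $k_f$ with $k_f(1)=1$.

- If $f$ has a real root $a\le0$, take $k_f=1$.
- If $f$ has a real root $a>1$, take $k_f=1/f$, which is stable.
- If $f$ has roots $ae^{\pm\mathrm i\phi}$ that are not real, with $a>0$, choose an integer $s\ge1$ with $\cos s\phi\le0$. The polynomial $q^{2s}-2a^s\cos(s\phi)q^s+a^{2s}$ is divisible by $f$. Let $k_ff$ be this polynomial, scaled to have value one at $q=1$.
- If $f$ has a root $a\in(0,1)$, let $k_ff=(q^N-a^N)/(1-a^N)$.

In the first three cases, $k_f$ is fixed and $k_ff$ has nonnegative coefficients, so $\|k_ff\|_1=1$. In the last case, $k_f$ has nonnegative coefficients and degree $N-1$, and $\|k_ff\|_1=(1+a^N)/(1-a^N)$.

Let $k=\prod_fk_f$. In type III, $k$ is fixed and $g(k)=1$. In type II, $N=\lceil c\ln(e/\eta)\rceil$ with $c$ large gives $g(k)\le1+\eta/2$, and (8) gives $\Lambda(kZ)\le c'N$. ∎

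### B. Proof of Lemma 2

Let $s_t=\Delta\bar r_t$ and $\Lambda=\Lambda(kZ)$. Since $\Omega$ is convex and contains the origin, $\bar r_t\in\Omega$. For $t\ge0$ we have $s_{t+1}=\gamma(\rho r_t-\bar r_t)$, so $\|s_t\|\le\gamma d_\Omega$ for all $t$. For $t\ge1$,

$$
s_{t+1}=(1-\gamma)s_t+\gamma\rho\,\Delta r_t. \tag{9}
$$

Taking norms and summing gives

$$
\sum_{t=1}^{T+1}\|s_t\|\le d_\Omega+\rho P_T. \tag{10}
$$

Moreover, $\Sigma\bar r-\bar z=\frac{\Sigma-kZ}{1-q}\,s$. Hence

$$
\|\bar z_t-\Sigma\bar r_t\|\le\Lambda\gamma d_\Omega\le\delta,\qquad\sum_{t=0}^T\|\bar z_t-\Sigma\bar r_t\|\le\Lambda\sum_{t=1}^T\|s_t\|. \tag{11}
$$

Let $e_t=\tilde x_t-\bar x_t$. Then $e_0\in\mathcal P$ and

$$
e_{t+1}=A_Ke_t+w_t+v_{t+1}-Av_t,\qquad x_{t+1}-\bar x_{t+1}=A_Ke_t+w_t-Av_t .
$$

By induction, both vectors lie in $\mathcal P$. Together with (11) and Assumption 2, this proves safety. Stability of $A_K$ also gives $\sum_{t=0}^T\|e_t\|\le c\,\mathcal E_T$.

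Since $z_t-\bar z_t=(e_t-v_t,Ke_t)$,

$$
\|z_t-\zeta_t\|\le c\|e_t\|+\|v_t\|+\|\bar z_t-\Sigma\bar r_t\|+\|\Sigma\|\big(\gamma^{-1}\|s_{t+1}\|+(1-\rho)d_\Omega\big).
$$

Now (5) follows from Lipschitz continuity of the costs, (10), (11), and $\Lambda\le c/\gamma$.

Finally, $\Delta\tilde y_t=(k\Gamma s)_t+C\Delta e_t$. The triangle inequality and (10) give (6). ∎

### C. Proof of Theorem 1

We have $\lambda\rho\,g(k)\le(1-\eta)(1+\eta/2)\le1-\eta/2$. Inserting (6) into (3) gives

$$
P_T\le\frac2\eta\,(D+c\,\mathcal E_T).
$$

Lemma 1 gives $\gamma^{-1}\le c\,\tau(\eta)$. If $\rho<1$, then $\lambda>1/2$, so $1-\rho\le2(\lambda-1+\eta)_+$ in all cases. The claim follows from Lemma 2. ∎

### D. Proof of Lemma 3

We first choose $\xi$. Recall that $x_{t+1}=A_Fx_t+B(u_t-Fx_t)$.

*Type I.* Pick $\omega\in\mathcal Y^\perp$ with $\omega^\top CR^{j+1}B\ne0$, and set $\xi_i^\top=\omega^\top CR^i$. By the definition of $j$, we have $\xi_i^\top B=0$ for $1\le i\le j$. Therefore

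$$
\xi_i^\top(x_{t+1}-x_t)=-\xi_{i-1}^\top x_t,\qquad1\le i\le j. \tag{12}
$$

Take $\xi=\xi_j$. Then $\xi^\top RB\ne0$.

*Type II.* Let $h(1/z_0)=0$ with $z_0>1$. The range of $Y(1/z_0)=Y(1)H(1/z_0)$ is a proper subspace of $\mathcal Y$. Pick a nonzero $\omega\in\mathcal Y$ orthogonal to it, and take $\xi^\top=\omega^\top C(z_0I-A_F)^{-1}$. Then $\xi^\top B=0$ and

$$
\xi^\top x_{t+1}=z_0\,\xi^\top x_t-\omega^\top y_t. \tag{13}
$$

At a steady state, this gives $(z_0-1)\xi^\top x=\omega^\top Cx$. Hence $\xi^\top RB\ne0$.

In both cases, we scale $\omega$ so that $\|\xi\|=1$. In type III, we take any unit vector with $\xi^\top RB\ne0$.

Now subtract the initial steady state, so that $\theta=0$. Changing the signs of $\omega$ and $\xi$ if necessary, assume $\xi^\top\theta'\ge b$. The output path has length at most $\|y_N-y_0\|+\eta\le c$. Also,

$$
\big\|\Delta y_t-\|\Delta y_t\|d\big\|^2=2\|\Delta y_t\|\big(\|\Delta y_t\|-d^\top\Delta y_t\big).
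$$

By the Cauchy–Schwarz inequality, $\sum_t\big\|\Delta y_t-\|\Delta y_t\|d\big\|\le c\sqrt\eta$. Thus every $y_t$ lies within $c\sqrt\eta$ of the ray $\{ad:a\ge0\}$.

In type I, $\omega\perp d$, so $|\xi_0^\top x_t|\le c\sqrt\eta$. Induction on $i$ in (12), using $\|x_0\|\le\sqrt\eta$, gives $\xi^\top x_t\le c\sqrt\eta\,(1+t)^j$.

In type II, $\xi^\top\theta'>0$ implies $\omega^\top d>0$. Hence $\omega^\top y_t\ge-c\sqrt\eta$, and (13) gives $\xi^\top x_t\le c\sqrt\eta\,z_0^t$.

In both cases, there are $c',\eta_0>0$, depending on $b$, such that $\xi^\top x_t\le b/2$ whenever $0\le t\le\min\{N,c'\tau(\eta)\}$. In type III, the same holds with $c'=1/2$, since only $t=0$ is involved.

We may assume $\sqrt{\eta_0}<b/2$. At all these times, $\|x_t-\theta'\|\ge b/2>\sqrt\eta$, so $N$ is not among them. Thus $N>c'\tau(\eta)$, and the sum in the lemma is at least $c'\tau(\eta)b^2/4$. ∎

### E. Proof of Lemma 4

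Let $f(p)$ be the inner product of $\xi$ with the state component of $\Sigma p$. This is a nonzero linear functional on $\mathcal Y$. If $\dim\mathcal Y=1$, alternate between the endpoints of $\Omega$.

Otherwise, work in $\mathcal Y$. The convex body $\Omega$ has a unique outer unit normal $\nu(p)$ at almost every boundary point $p$. Let $\mathcal M^\pm$ be the set of pairs $(p,d)$ with $\|d\|=1$ and $\pm\nu(p)^\top d>0$. Give these sets the finite measure $|\nu(p)^\top d|\,\mathrm dp\,\mathrm dd$.

Fix $d$. By the area formula, projection along $d$ identifies the corresponding section of either $\mathcal M^-$ or $\mathcal M^+$, up to null sets, with the shadow of $\Omega$ on $d^\perp$ under Lebesgue measure. Hence the map from the entry $(p,d)\in\mathcal M^-$ of a chord to its exit $(p',d)\in\mathcal M^+$ preserves measure. Almost every chord has positive length.

The reflection $d\mapsto d-2(\nu^\top d)\nu$ maps $\mathcal M^+$ to $\mathcal M^-$ and also preserves measure. The composition is the billiard map. All its iterates are defined almost everywhere, and its orbits satisfy part 1.

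The quantity $|f(p'-p)|$ is positive almost everywhere. Thus, for some $b_1>0$, the set on which it is at least $b_1$ has positive measure. By Birkhoff's ergodic theorem, the limiting frequency of visits to this set exists almost everywhere, and its integral is the measure of the set. Some orbit therefore has positive frequency.

Start this orbit at one of its visits. The fraction of visits among the first $N$ chords is then positive for every $N$ and has a positive limit. Its infimum $b_2$ is positive, and $b=\min\{b_1,b_2\}$ gives part 2. ∎

### F. Proof of Lemma 5

Set

$$
\varepsilon_0=\min\Big\{\frac{b^3}4,\ \frac{b^2}{4\|\Sigma\|}\Big\},\qquad D_0=1+2d_\Omega+8\|C\| .
$$

By (7), the regret at time $t$ is at least $\beta\chi_i(x_t)\ge0$, where $i$ is the current index. At a jump to a hard index $i$, we have $\|x_t-\theta^i\|\ge b-\sqrt\varepsilon\ge b/2$. Thus the times of the first $N$ jumps contribute at least

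$$
\beta b^3N/4. \tag{14}
$$

*Part 1.* Suppose there are $N$ jumps up to time $T$. The test fails at the other $T-N$ times in $\{1,\dots,T\}$, and each of these contributes at least $\beta\varepsilon$. Adding (14) gives the claim.

*Part 2.* Let $t_i$ be the time at which the test succeeds for index $i$, for $0\le i\le N$. The planner stops at $t_N$. Put $y_t=Cx_t$ and $o_i=y_{t_i}-p_i$. The test gives

$$
\|x_{t_i}-\theta^i\|^2\le\varepsilon,\qquad\|o_i\|\le\|C\|,\qquad\nu_i^\top o_i\ge-\varepsilon .
$$

Define the excess length of transfer $i$ by

$$
E_i=\sum_{t=t_{i-1}+1}^{t_i}\big(\|\Delta y_t\|-d_i^\top\Delta y_t\big)\ge0 .
$$

The output path of this transfer has length $E_i+\ell_i+d_i^\top(o_i-o_{i-1})$. By Lemma 4, $(d_i-d_{i+1})^\top o_i\ge-2\varepsilon$. Summation by parts gives

$$
\sum_{t=1}^{t_N}\|\Delta y_t\|\ge\sum_{i=1}^N(E_i+\ell_i)-2N\varepsilon-2\|C\|.
$$

Since the next jump would violate (3),

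$$
\sum_{i=1}^{N+1}\ell_i>\lambda\sum_{t=1}^{t_N}\|\Delta y_t\|+D.
$$

Combining the two inequalities, and using $\lambda\le2$, $\ell_i\le d_\Omega$, and $D\ge D_0$, we obtain

$$
\frac D2+\lambda\sum_{i=1}^NE_i<(1-\lambda)\sum_{i=1}^N\ell_i+4N\varepsilon\le(d_\Omega+4)N\eta. \tag{15}
$$

This proves $N\ge cD/\eta$.

Let $c_1=4(d_\Omega+4)/b$, and take $\eta_0$ from Lemma 3. If $\lambda<1/2$ or $c_1\eta>\eta_0$, then $\tau(\eta)\le c$, and (14) proves the regret bound.

Otherwise, (15) shows that at most $bN/2$ indices have $E_i>c_1\eta$. Hence at least $bN/2$ hard indices have $E_i\le c_1\eta$. For each of these, apply Lemma 3 with $c_1\eta$ to $x_{t_{i-1}},\dots,x_{t_i}$. The times $t_{i-1}\le t<t_i$ then contribute at least $\beta c_b\,\tau(c_1\eta)\ge c\,\tau(\eta)$. These intervals are disjoint, which proves the claim.

*Part 3.* Hard indices have $\ell_i\ge b/\|\Sigma\|$, so $\sum_{i=1}^N\ell_i\ge b^2N/\|\Sigma\|$. If $\varepsilon\le\varepsilon_0(\lambda-1)$, the middle expression in (15) is nonpositive. The left side is positive, so the planner cannot stop. ∎

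### G. Proofs of Theorems 2 and 3

*Theorem 2.* The function $\psi$ is continuous and decreasing, with $\psi(1)=1$ and $\psi(0+)=\infty$. Thus $\eta^*$ exists and is unique. Let $\eta=\max\{1-\lambda,\eta^*\}$.

For the upper bound, apply Theorem 1 with $\eta/2$. We have $\psi(\eta/2)\le c\,\psi(\eta)$ and $\mathcal E_T\le2D$. If $\eta=1-\lambda$, the first term of that bound vanishes. Otherwise $\eta=\eta^*$, and

$$
(\lambda-1+\eta/2)_+T\le(\lambda-1)_+T+D\psi(\eta).
$$

For the lower bound, use Lemma 5 with $\varepsilon=\varepsilon_0\eta$. Parts 1 and 2 give

$$
\mathcal R_T\ge c\min\{\eta T,\ D\psi(\eta)\}. \tag{16}
$$

The minimum equals $D\psi(\eta)$, because $\eta\ge\eta^*$. If $\lambda>1$, parts 1 and 3 with $\varepsilon=\varepsilon_0(\lambda-1)$ give $\mathcal R_T\ge c(\lambda-1)T$. Using whichever planner gives the larger bound completes the proof. ∎

*Theorem 3.* Let $\eta=1-\lambda$ and $\varepsilon=\varepsilon_0\eta$. By Lemma 5, inequality (16) holds for all $T$ and all $D\ge D_0$. Letting $T\to\infty$ and then $D\to\infty$ gives $c_D\ge c\,\psi(\eta)$.

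For $c_v$, fix $v^\circ$ with $\pm v^\circ\in\mathcal V$ and $Cv^\circ\ne0$. Issue the cost $\frac\alpha2\|z-\Sigma p_0\|^2$ up to a time $T_0$, which gives nonnegative regret. For $1\le t\le T_0$, choose the sign of $v_t=\pm v^\circ$ so that $\|\Delta\tilde y_t\|\ge\|Cv^\circ\|$. Set all other noise to zero.

At time $T_0+1$, start the billiard planner with the accumulated budget

$$
\lambda\sum_{t=1}^{T_0+1}\|\Delta\tilde y_t\|\ge T_0\|Cv^\circ\|/2.
$$

The combined rule is a $(\lambda,0)$-planner. For large $T_0$ and $T\to\infty$, (16) gives $c_0+c_vT_0\|v^\circ\|\ge cT_0\psi(\eta)$. Letting $T_0\to\infty$ bounds $c_v$. The argument for $c_w$ is the same, with $w_{t-1}=\pm w^\circ$ and $Cw^\circ\neq0$. This proves part 1.

For part 2, suppose the billiard planner stops after $N$ jumps. Lemma 5 and (1) give, for a constant $c_2>0$,

$$
c_2N\tau(\eta)\le c_0+c_\zeta\|\Sigma\|d_\Omega N .
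$$

If $c_\zeta\le c_2\tau(\eta)/(2\|\Sigma\|d_\Omega)$, then $N\le2c_0/c_2$. For large $D$, this contradicts $N\ge cD/\eta$. The planner therefore never stops, and part 1 of Lemma 5 applies for every $T$. ∎

### H. Proof of Proposition 1

We use the notation of Appendix B and take $\gamma\le\gamma_k$, which ensures safety. Let $J\ge1$ bound the degrees of $h=\sum_ih_iq^i$ and $M$, and set $Q_t=\sum_{i=0}^{J-1}\|\Delta s_{t-i}\|^2$. Since $\sum_ih_i=1$,

$$
\|(hs)_t\|^2=\sum_ih_i\|s_{t-i}\|^2-\tfrac12\sum_{i,i'}h_ih_{i'}\|s_{t-i}-s_{t-i'}\|^2 .
$$

The two terms in (4) are orthogonal, and $M(1)=0$. Hence, for a constant $c_3$,

$$
\|(\Gamma s)_t\|^2\le\sum_ih_i\|s_{t-i}\|^2+c_3Q_t. \tag{17}
$$

Also, (9) with $\rho=1$ gives

$$
\|s_{t+1}\|^2=(1-\gamma)\|s_t\|^2+\gamma\|\Delta r_t\|^2-\frac{1-\gamma}\gamma\|\Delta s_{t+1}\|^2. \tag{18}
$$

Let $\bar h_i=\sum_{i'\ge i}h_{i'}$, and define the following quadratic form in $(s_t,\dots,s_{t-J})$:

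$$
V_t=\|s_t\|^2+\gamma\lambda^2\sum_{i=1}^J\bar h_i\|s_{t-i}\|^2+\sum_{i=0}^{J-1}(J-i)\|\Delta s_{t-i}\|^2 .
$$

Fix $\gamma$, independently of $\lambda$, so small that $V_t\asymp\|s_t\|^2+Q_t$, $\gamma c_3\le1/2$, and $(1-\gamma)/\gamma\ge J$.

From $t$ to $t+1$, the two sums in $V_t$ change by

$$
\|s_t\|^2-\sum_ih_i\|s_{t-i}\|^2\qquad\text{and}\qquad J\|\Delta s_{t+1}\|^2-Q_t,
$$

respectively. If $\|\Delta r_t\|\le\lambda\|(\Gamma s)_t\|$, then (17) and (18) give

$$
V_{t+1}-V_t\le-\gamma(1-\lambda^2)\|s_t\|^2-\tfrac12Q_t\le-c(1-\lambda)V_t .
$$

In general, $\Delta r_t$ lies within $D_t'=D_t+\|C\Delta e_t\|$ of a vector in $\mathcal Y$ that satisfies this condition. Since the square root of the quadratic form is a norm,

$$
\sqrt{V_{t+1}}\le\big(1-c(1-\lambda)\big)\sqrt{V_t}+c'D_t',\qquad t\ge1 .
$$

We have $V_1\le c$ and $\|\Delta r_t\|\le c\sqrt{V_t}+D_t'$. Summing yields

$$
P_T\le\frac{c}{1-\lambda}\Big(\mathcal E_T+\sum_{t=1}^TD_t\Big),
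$$

and (5) completes the proof. ∎
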